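# Reinforcement Learning with Hidden and Moving Adversarial Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP) with partially adversarial transitions, an adversary controls the dynamics at $\Lambda$ of the $H$ steps, and an unknown stationary kernel governs the rest. Existing guarantees require the adversarial steps to be the same in all $K$ episodes. We study the generalization in which the adversary picks new steps in every episode and never discloses them. The total corruption can then be linear in $K$, and the stationary kernel is not identifiable. Earlier regret bounds become linear in $K$ or exponential in $H$. We introduce *Duel-MW*, which attains regret $(HSA\log K)^{O(\Lambda)}\sqrt K$ with $S$ states, $A$ actions, adversarial losses and bandit feedback. It runs multiplicative weights on optimistic counterfactual losses, propagated through candidate models. The models are selected by majority tests that $\Lambda$ interventions cannot bias. We also show that a factor $(HSA/(64\Lambda))^{\Lambda/2}$ is necessary, and that polynomial running time is impossible already for $\Lambda=1$ unless NP = RP.

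## 1 Introduction

Can an agent learn to act well in a system that is tampered with in every episode, if it never finds out where? A packet may cross a network in which a different router misbehaves each time, and a production line may have a different faulty station each day. Most of the system works normally in any one episode, yet no part of it can be trusted throughout.

Two lines of work address adversarial dynamics. If all transitions may change, regret against the best Markov policy is exponential in the horizon (Tian et al., 2021; Liu et al., 2022). If the total corruption $C$ is small, regret of order $\sqrt K+C$ is achievable (Jin et al., 2023), but one corrupted step per episode makes this bound vacuous. Schlisselberg et al. (2026) recently found a middle ground. When the adversary is confined to a fixed, known set of $\Lambda$ steps, regret grows as $\sqrt K$ and is exponential only in $\Lambda$. When the set is fixed but unknown, they obtain $K^{2/3}$ by running one learner per possible set.

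This leaves open whether learning is possible because the attacks are *few* or because they stay *in place*. If they move, no guess of the adversarial set is correct, and no step need supply clean samples.

We show that it suffices for the attacks to be few. Our starting point is the approach of Sussex et al. (2023) to adversarial causal Bayesian optimization. They treat the adversary as intervening on a causal model with fixed mechanisms, and feed multiplicative weights (MW) with optimistic counterfactual rewards propagated through a learned model. An MDP is a causal chain, so this approach is a natural fit. However, it needs the adversary's move to be observed and a confidence set that shrinks to the true model. We have neither.

We replace them with two tools. The first is an expansion that makes policy values linear in features of a candidate model, up to a product of many local discrepancies. The second is a duel between candidate models, whose expected outcome bounds that product wherever the adversary strikes. Together they give $\sqrt K$ regret with a prefactor that is polynomial for each fixed $\Lambda$.

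## 2 Background and Problem Statement

We write $[H]=\{1,\dots,H\}$ and assume $S,A\ge2$ and $\Lambda\ge 1$.

**Episodic MDPs.** A *kernel* $T=(T_h)_{h\in[H]}$ gives the law $T_h(\cdot\mid s,a)$ of the next state at each step. A *node* is a pair $x=(h,s)$ with $h\in[H+1]$. Episodes start at a fixed root $x_1$. An *edge* $e=(h,s,a,s')$ has tail $e^-=(h,s)$, head $e^+=(h+1,s')$ and weight $T(e)=T_h(s'\mid s,a)$. There are $M=HS^2A$ edges, and a trajectory consists of $H$ of them.

Let $\Pi$ be the set of deterministic Markov policies. We write $y\preceq x$ if $y=x$ or if $y$ lies at a strictly earlier step than $x$. In that case, $T^\pi(y,x)$ is the probability that $\pi$, started at $y$, visits $x$ under $T$.

**Interventions.** An unknown *nominal kernel* $P$ is fixed in advance. Before episode $k$, the adversary picks a set $U_k\subseteq[H]$ with $|U_k|\le\Lambda$ and a kernel $T^k$ such that
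$$T^k_h=P_h\qquad\text{for all }h\notin U_k .$$
It also picks losses $\ell^k_h(s,a)\ge0$ whose sum along any state-action sequence is at most $1$. For per-step losses in $[0,1]$, our upper bound is multiplied by $H$. The adversary's choices may depend on all earlier episodes, but not on the agent's randomness in episode $k$.

**Problem statement.** The agent knows $H,S,A,K$ and $\Lambda$. In episode $k$ it observes its trajectory and its total loss $Y_k=\sum_h\ell^k_h(s_h,a_h)$. It never observes $P$, $U_k$ or $T^k$. Our negative results hold even if it sees the loss of each step and uses history-dependent strategies.

**Performance metric.** Let $V_k(\pi)\in[0,1]$ be the expected total loss of $\pi$ under $(T^k,\ell^k)$. The regret is
$$R(K)=\sum_{k=1}^KY_k-\min_{\pi\in\Pi}\sum_{k=1}^KV_k(\pi).$$
Randomized Markov policies give the same benchmark, because $\sum_kV_k$ is affine in the action distribution at each node.

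**The nominal kernel is not identifiable.** Take two states, *alive* and *dead*, the second of which is absorbing. In one environment, each nominal step kills with probability $1/H$ and the adversary is idle. In another, nominal steps never kill, and the adversary forces death at a geometrically distributed step. The observations have the same law in both. Hence no valid confidence set for $P$ can shrink to a point, even for $\Lambda=1$.

## 3 Related Work

**Adversarial and corrupted transitions.** With stationary transitions and adversarial losses, Jin et al. (2020) obtained $\sqrt K$ regret under bandit feedback. Li and Tsuchiya (2026) and Zhang (2026) reached the minimax rate. Abbasi-Yadkori et al. (2013) studied fully adversarial transitions under full information. Under bandit feedback, the optimal regret is exponential in $H$ for both Markov and history-dependent benchmarks (Tian et al., 2021; Schlisselberg et al., 2026; Wang et al., 2026). Corruption-robust methods pay at least linearly for the total corruption (Lykouris et al., 2021; Wei et al., 2022; Jin et al., 2023). The closest work is Schlisselberg et al. (2026), whose model is the case $U_1=\dots=U_K$ of ours. We compare with it in Section 5.

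**Counterfactual estimates and model selection.** Combining MW with optimistic counterfactual rewards is due to Sessa et al. (2019), and Sussex et al. (2023) extended it to causal graphs. Our probes join policy segments at checkpoints, and our library grows by doubling coverage. Both devices follow Kwon et al. (2024), who learn a fixed mixture of a few MDPs. Other borrowed ideas are:

- estimation by pairwise tests (Birgé, 1983);
- expansions whose bias is a product of errors (Robins et al., 2008);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- linear multiplicative updates (Cesa-Bianchi et al., 2007);
- variance bonuses (Auer et al., 2002).

## 4 Method

Duel-MW keeps a distribution $\mu$ over candidate models and a distribution $w$ over policies. Throughout, set
$$r=2\Lambda+1,\qquad m=5\Lambda+2,\qquad D=M^{m+1},\qquad \xi=\frac1{S(HK)^2}.$$
The candidate set $\mathcal Q$ consists of all kernels whose entries are positive integer multiples of $\xi$.

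### 4.1 Calibrating models by duels

**Library.** A *library* is a nonempty set $\Psi\subseteq\Pi$. For $Q\in\mathcal Q$, let $F_Q(y,x)=\max_{\psi\in\Psi}Q^\psi(y,x)$. The policies *covered* under $Q$ are
$$\Pi_Q=\{\pi\in\Pi:\ Q^\pi(y,x)\le2F_Q(y,x)\text{ for all }y\preceq x\}.$$
Write $\mathrm{cov}(\pi)=\mu\{Q:\pi\in\Pi_Q\}$. To build the library for $\mu$, start from any one policy. While some policy has $\mathrm{cov}(\pi)<1/2$, add it to $\Psi$.

**Probes.** A *chain* is a sequence of edges $e_1,\dots,e_m$ with $y_{i-1}\preceq e_i^-$, where $y_0=x_1$ and $y_i=e_i^+$. A *probe* $c$ is a chain together with policies $\psi_i^0,\psi_i^1\in\Psi$ for each $i\in[m]$. Let $\mathcal C$ be the set of probes. Leg $i$ of a probe offers two routes from $y_{i-1}$ to $y_i$:

- Route 0 follows $\psi_i^0$. It succeeds if the trajectory visits $y_i$.
- Route 1 follows $\psi_i^1$, except that it plays the action of $e_i$ at the last step of the leg. It succeeds if the trajectory contains $e_i$.

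Under a kernel $T$, their success probabilities from $y_{i-1}$ are
$$f_i^T(0)=T^{\psi_i^0}(y_{i-1},y_i),\qquad f_i^T(1)=T^{\psi_i^1}(y_{i-1},e_i^-)\,T(e_i).$$
To *run* a probe, draw fair coins $\sigma_1,\dots,\sigma_m\in\{0,1\}$, take route $\sigma_i$ on leg $i$, and act arbitrarily after the last leg. The probe succeeds if every leg does. Define, with $0/0=0$,
$$\rho_c^T=\prod_{i=1}^m\frac{f_i^T(0)+f_i^T(1)}2,\qquad \theta_i^T=\frac{f_i^T(1)}{f_i^T(0)+f_i^T(1)} .$$
By the Markov property, the probability of drawing $\sigma$ and succeeding is $2^{-m}\prod_if_i^T(\sigma_i)$. So the probe succeeds with probability $\rho_c^T$, and **given success, the coins are independent with means $\theta_i^T$**.

**Duels.** Fix a probe $c$ and candidates $Q,Q'$. Let $J$ be the $r$ legs with the largest values of $|\theta_i^Q-\theta_i^{Q'}|$, with ties broken by index. Put
$$\Delta_c(Q,Q')=\prod_{i\in J}|\theta_i^Q-\theta_i^{Q'}|.$$
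If the probe fails or $\Delta_c(Q,Q')=0$, the *score* is $Z(Q,Q')=0$. Otherwise, each leg $i\in J$ casts the vote
$$v_i=\frac{\sigma_i-\theta_i^{Q'}}{\theta_i^Q-\theta_i^{Q'}},$$
and the score is
$$Z(Q,Q')=\frac{\Delta_c(Q,Q')^2}{2\cdot4^r}\,\mathrm{Maj}(v),\qquad \mathrm{Maj}(v)=\sum_{I\subseteq J}\operatorname{sgn}\!\left(|I|-\tfrac r2\right)\prod_{i\in I}v_i\prod_{i\in J\setminus I}(1-v_i).\tag{1}$$
A vote has mean $1$ if its leg follows $Q$, and mean $0$ if it follows $Q'$. The function $\mathrm{Maj}$ is the multilinear extension of majority. Its mean is therefore determined once $\Lambda+1$ legs follow the same candidate, whatever happens on the others.

### 4.2 The Duel-MW algorithm

The algorithm occasionally runs a probe and uses it to hold all duels at once. In the other episodes it plays from $w$ and estimates what every policy would have lost against the same intervention.

> **Algorithm 1: Duel-MW.** Parameters: $\gamma,\eta,t_0$.
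>
> Let $\mu_1$ be uniform on $\mathcal Q$ and $w_1$ uniform on $\Pi$. For $k=1,\dots,K$:
>
> 1. Build the library for $\mu_k$ and its probe set $\mathcal C_k$.
> 2. With probability $\gamma$, run a uniformly random probe, set $\hat V_k=0$, and update
> $$\mu_{k+1}(Q)=\mu_k(Q)\Big(1+\sum_{Q'}\mu_k(Q')Z(Q,Q')\Big).$$
> 3. Otherwise, call Algorithm 2 to play the episode and obtain $\hat V_k$. Set $\mu_{k+1}=\mu_k$.
> 4. Form the optimistic estimate $\tilde V_k=\hat V_k-\eta b_k$, with $b_k$ from (3).
> 5. Update $w_{k+1}(\pi)\propto w_k(\pi)\exp(-\eta\tilde V_k(\pi))$.

If $H<m$ there are no probes. Step 2 then plays any policy and leaves $\mu_k$ unchanged.

### 4.3 Counterfactual oracle

For $Q\in\mathcal Q$, define features $\phi_Q(\pi)\in\mathbb R^D$ indexed by $(m+1)$-tuples of edges, with repetition allowed. The entry for a tuple is the probability, under $Q$ and $\pi$, that the trajectory contains all of its edges.

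We will show that $V_k$ is nearly linear in $\phi_Q$ on $\Pi_Q$. A least-squares estimate could greatly amplify the error at a policy of small weight. We therefore use only linear combinations with bounded coefficients, obtained by *peeling* $w_k$.

Give each $\pi\in\Pi_Q$ mass $w_k(\pi)$. Among the policies with positive mass, choose a set $B$ whose features form a basis of maximum volume for their span. Remove mass from each member of $B$ at rate $1/|B|$ until one is exhausted, and repeat. Let $B_t$ be the set in use at time $t\in[0,w_k(\Pi_Q))$. Let $\mathrm{dep}_Q(\pi)$, the *depth* of $\pi$, be the time at which it is exhausted.

We have $|B_t|\le D$. By Cramer's rule, for $t<\mathrm{dep}_Q(\pi)$,
$$\phi_Q(\pi)=\sum_{\pi'\in B_t}\alpha_t(\pi,\pi')\phi_Q(\pi')\qquad\text{with }|\alpha_t(\pi,\pi')|\le1.\tag{2}$$

> **Algorithm 2: Counterfactual oracle.**
>
> 1. Draw $Q\sim\mu_k$, peel $w_k$ on $\Pi_Q$, and draw $t$ uniformly from $[0,1)$.
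> 2. If $t<w_k(\Pi_Q)$, draw $\pi_k$ uniformly from $B_t$. Otherwise, draw it from $w_k$ conditioned on $\Pi\setminus\Pi_Q$. Play $\pi_k$ and observe $Y_k$.
> 3. For each $\pi\in\Pi_Q$ with $t<\mathrm{dep}_Q(\pi)$, return
> $$\hat V_k(\pi)=\frac{|B_t|\,\alpha_t(\pi,\pi_k)\,Y_k}{\mathrm{cov}(\pi)\max\{\mathrm{dep}_Q(\pi),t_0\}}.$$
> For every other policy, return $0$.

By construction, $\pi_k$ has law $w_k$. The uncertainty of the estimate is measured by
$$b_k(\pi)=\mathbb E_{Q\sim\mu_k}\left[\frac{4D^2\,\mathbf 1\{\pi\in\Pi_Q\}}{\max\{\mathrm{dep}_Q(\pi),t_0\}}\right].\tag{3}$$

## 5 Analysis

Let $n=1+2(HS)^2\log_2(1/\xi)$ and $G=(32Mn^2)^m\ln|\mathcal Q|$.

**Theorem 1.** *Run Duel-MW with $t_0=K^{-1/2}$, $\eta=t_0/(4D)$ and $\gamma=\min\{1,\sqrt{8DG/K}\}$. For every nominal kernel, and every adaptive adversary that alters at most $\Lambda$ steps per episode,*
$$\mathbb E\,R(K)\le\big(30H^3S^4A\log_2(HSK)\big)^{5\Lambda+4}\sqrt K .$$

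The proof is in Appendix A.1. It explains the choice $m=\Lambda+2r$. A duel uses $r$ legs and gathers evidence at a rate proportional to $\Delta_c^2$. The error of the linear approximation is a product over $m$ legs, of which at least $2r$ are untouched, so it is also of order $\Delta_c^2$. Model error is thus proportional to evidence rather than to its square root. This is why a probing rate of order $K^{-1/2}$ suffices.

The exponent must grow linearly with $\Lambda$, and the base must involve all three size parameters.

**Theorem 2.** *Let $S\ge4$ and $H\ge4\Lambda\log_2S$. For every agent, there are a nominal kernel and an oblivious adversary such that*
$$\mathbb E\,R(K)\ge\frac1{32}\min\left\{K,\ \Big(\frac{HSA}{64\Lambda}\Big)^{\Lambda/2}\sqrt K\right\}.$$

Suppose in addition that $\Lambda\le\sqrt H/64$ and $K\ge(HSA)^\Lambda$. Then the two theorems show that the minimax regret is $(HSA)^{\Theta(\Lambda)}\sqrt K$, up to a factor $(\log K)^{O(\Lambda)}$.

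**Comparison with earlier guarantees.** Take $\Lambda=1$ and let the attacked step move. The corruption in the bound of Jin et al. (2023) can be of order $K$. The algorithms of Schlisselberg et al. (2026) must declare all steps adversarial, which costs a factor exponential in $H$. Theorem 1 gives $\mathrm{poly}(H,S,A,\log K)\sqrt K$. To our knowledge, it is the first bound in this setting that is sublinear in $K$ and polynomial in $H$.

For fixed unknown steps, Theorem 1 improves the dependence on $K$ from their $K^{2/3}$, with a larger prefactor. For fixed known steps, their leading term $\tilde O(HS^\Lambda\sqrt{KSA^{\Lambda+1}})$ remains smaller than ours.

## 6 Computational Considerations

Duel-MW enumerates policies and models, so it takes exponential time. For a constant number of fixed known steps, Schlisselberg et al. (2026) give a polynomial-time algorithm. Letting a single step move rules this out.

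**Theorem 3.** *Let $S=A=2$ and $\Lambda=1$, and fix $\alpha>0$. Unless NP = RP, no agent running in time $\mathrm{poly}(H,K)$ has $\mathbb E\,R(K)\le\mathrm{poly}(H)K^{1-\alpha}$ against all oblivious adversaries. This holds even if the nominal kernel is known.*

The reduction, given in Appendix A.3, is in the spirit of those for fully adversarial dynamics (Abbasi-Yadkori et al., 2013; Liu et al., 2022).

## 7 Conclusion

We showed that $\sqrt K$ regret is attainable when an adversary rewrites a few hidden steps of each episode, even though those steps move and the nominal kernel cannot be identified. The prefactor is polynomial for fixed $\Lambda$, and its exponent has the optimal order. We do not determine the constant in that exponent or the necessary power of $\log K$. Our guarantee also needs an upper bound on $\Lambda$ and concerns the Markov benchmark. The history-dependent benchmark remains open.

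## A Appendix

### A.1 Proof of Theorem 1

We first assume $P\in\mathcal Q$ and remove this assumption at the end. Let $\mathbb E_k$ denote expectation given all earlier episodes and the adversary's choices for episode $k$.

Call a leg of a probe *clean* in episode $k$ if it uses no step of $U_k$. Different legs use disjoint steps, so **all but at most $\Lambda$ legs are clean**. On a clean leg, $\theta_i^{T^k}=\theta_i^P$. Define the model errors
$$\varepsilon_k(Q)=8^m\sum_{c\in\mathcal C_k}\rho_c^{T^k}\Delta_c(P,Q)^2,\qquad \bar\varepsilon_k=\mathbb E_{Q\sim\mu_k}\,\varepsilon_k(Q).$$

**Lemma 1 (Library Lemma).** *The library construction stops with $|\Psi|\le n$. Hence $\mathrm{cov}(\pi)\ge1/2$ for every $\pi$, and $|\mathcal C_k|\le(Mn^2)^m$.*

*Proof.* There are at most $(HS)^2$ pairs $y\preceq x$ with $y\ne x$. Every entry of $Q$ is at least $\xi$, so $F_Q(y,x)\in[\xi,1]$. Also $F_Q(x,x)=1$. The potential
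$$\mathbb E_{Q\sim\mu}\sum_{y\preceq x}\log_2F_Q(y,x)$$
therefore lies in $[-(HS)^2\log_2(1/\xi),0]$. Adding $\pi$ to the library decreases no term. For each $Q$ with $\pi\notin\Pi_Q$, it more than doubles some $F_Q(y,x)$. Each addition thus raises the potential by at least $1/2$. ∎

Next we propagate the difference between the true and candidate kernels along a trajectory.

**Lemma 2 (Propagation Lemma).** *For every $k$ and $Q\in\mathcal Q$, there is $\vartheta\in\mathbb R^D$ such that*
$$|V_k(\pi)-\langle\vartheta,\phi_Q(\pi)\rangle|\le\varepsilon_k(Q)\qquad\text{for all }\pi\in\Pi_Q .$$

*Proof.* Write $T=T^k$. For $y\preceq x$, let $\psi(y,x)\in\Psi$ attain $F_Q(y,x)$. For $y\preceq x$ and $y\preceq e^-$ respectively, define
$$g(y,x)=\frac{T^{\psi(y,x)}(y,x)}{F_Q(y,x)},\qquad d(y,e)=g(y,e^-)\frac{T(e)}{Q(e)}-g(y,e^+).$$
Note that $g(x,x)=1$.

*Step 1: expansion.* Consider a trajectory with nodes $x_1,\dots,x_{H+1}$, edges $z_1,\dots,z_H$ and total loss $Y$. Put $L_h=\prod_{j=h}^HT(z_j)/Q(z_j)$, with $L_{H+1}=1$. Since $Q$ is positive, $V_k(\pi)=\mathbb E_Q^\pi[L_1Y]$. For $h\le j\le H$,
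$$g(x_h,x_j)L_j-g(x_h,x_{j+1})L_{j+1}=d(x_h,z_j)L_{j+1}.$$
Summing over $j$ gives, for every $h\in[H+1]$,
$$L_h=g(x_h,x_{H+1})+\sum_{j=h}^Hd(x_h,z_j)L_{j+1}.$$
Apply this identity $m$ times, starting from $h=1$. With $h_0=0$, we get $L_1=L^{\rm main}+L^{\rm rem}$, where
$$L^{\rm main}=\sum_{q=0}^{m-1}\ \sum_{h_1<\dots<h_q}g(x_{h_q+1},x_{H+1})\prod_{i=1}^qd(x_{h_{i-1}+1},z_{h_i}),$$
$$L^{\rm rem}=\sum_{h_1<\dots<h_m}L_{h_m+1}\prod_{i=1}^md(x_{h_{i-1}+1},z_{h_i}).$$

*Step 2: the main part is linear.* Each term of $L^{\rm main}$ depends only on $z_{h_1},\dots,z_{h_q}$ and $z_H$. The loss $Y$ is a sum of functions of single edges. So $L^{\rm main}Y$ is a sum of functions of at most $m+1$ edges at fixed steps, and none of these functions depends on $\pi$. Therefore $\mathbb E_Q^\pi[L^{\rm main}Y]=\langle\vartheta,\phi_Q(\pi)\rangle$ for some $\vartheta$ independent of $\pi$.

*Step 3: the remainder.* We have $0\le Y\le1$. Under $Q$ and $\pi$, the nonnegative variable $L_{h_m+1}$ has mean $1$ given the first $h_m$ edges. By the Markov property,
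$$\big|\mathbb E_Q^\pi[L^{\rm rem}Y]\big|\le\sum_{\text{chains}}\ \prod_{i=1}^m\omega_i\,|d(y_{i-1},e_i)|,$$
where $\omega_i$ is the probability under $Q$ that $\pi$, started at $y_{i-1}$, traverses $e_i$.

Make each chain into a probe by taking $\psi_i^0=\psi(y_{i-1},y_i)$ and $\psi_i^1=\psi(y_{i-1},e_i^-)$. Then
$$d(y_{i-1},e_i)=\frac{f_i^T(1)}{f_i^Q(1)}-\frac{f_i^T(0)}{f_i^Q(0)}.$$
For $\pi\in\Pi_Q$, coverage gives both
$$\omega_i\le Q^\pi(y_{i-1},e_i^-)Q(e_i)\le2f_i^Q(1)\qquad\text{and}\qquad\omega_i\le Q^\pi(y_{i-1},y_i)\le2f_i^Q(0).$$
It follows that
$$\omega_i|d(y_{i-1},e_i)|\le\frac{2\,|f_i^T(1)f_i^Q(0)-f_i^T(0)f_i^Q(1)|}{\max\{f_i^Q(0),f_i^Q(1)\}}\le4\big(f_i^T(0)+f_i^T(1)\big)|\theta_i^T-\theta_i^Q|.$$
Distinct chains give distinct probes, so the remainder is at most
$$8^m\sum_{c\in\mathcal C_k}\rho_c^T\prod_{i=1}^m|\theta_i^T-\theta_i^Q|.$$

*Step 4: sparsity.* Fix a probe, and sort the numbers $|\theta_i^P-\theta_i^Q|$ as $\delta_1\ge\dots\ge\delta_m$. At least $m-\Lambda=2r$ legs are clean, and every factor $|\theta_i^T-\theta_i^Q|$ is at most $1$. Hence
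$$\prod_{i=1}^m|\theta_i^T-\theta_i^Q|\le\delta_1\cdots\delta_{2r}\le(\delta_1\cdots\delta_r)^2=\Delta_c(P,Q)^2.\qquad∎$$

**Lemma 3 (Duel Lemma).** *The scores satisfy $Z(Q,Q')=-Z(Q',Q)$ and $|Z|\le1/4$. If probe $c$ is run in episode $k$, then for every $Q\in\mathcal Q$,*
$$\mathbb E_k\big[Z(P,Q)-Z(P,Q)^2\,\big|\,c\big]\ge4^{-(r+1)}\rho_c^{T^k}\Delta_c(P,Q)^2 .$$

*Proof.* We may assume $\Delta_c>0$ for the pair in question. Swapping the candidates preserves $J$ and $\Delta_c$, and replaces each $v_i$ by $1-v_i$. Since $r$ is odd, this negates $\mathrm{Maj}$. Moreover,
$$|\mathrm{Maj}(v)|\le\prod_{i\in J}(|v_i|+|1-v_i|)\le\frac{2^r}{\Delta_c},$$
so $|Z|\le2^{-(r+1)}\Delta_c\le1/4$.

Now take the pair $(P,Q)$. If $\rho_c^{T^k}=0$ there is nothing to prove, so condition on success. The votes are independent and $\mathrm{Maj}$ is multilinear. Its mean is therefore $\mathrm{Maj}(\bar v)$, where $\bar v_i$ is the conditional mean of $v_i$.

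At least $\Lambda+1$ legs of $J$ are clean, and these have $\bar v_i=1$. A term of $\mathrm{Maj}(\bar v)$ in (1) vanishes unless $I$ contains all of them, and in that case its sign factor is $+1$. Thus
$$\mathrm{Maj}(\bar v)=\prod_{i\in J}\big(\bar v_i+(1-\bar v_i)\big)=1 .$$
Removing the conditioning, $Z$ has mean $2\cdot4^{-(r+1)}\rho_c^{T^k}\Delta_c^2$. The bound on $|Z|$ shows that $Z^2$ has mean at most $4^{-(r+1)}\rho_c^{T^k}\Delta_c^2$. ∎

**Lemma 4 (Calibration Lemma).** $\mathbb E\sum_{k=1}^K\bar\varepsilon_k\le G/\gamma$.

*Proof.* If $H<m$, all errors are zero, so suppose $H\ge m$. By antisymmetry and $|Z|\le1/4$, each $\mu_k$ is a probability distribution with full support. We have $\ln(1+u)\ge u-u^2$ for $|u|\le1/4$. Together with Jensen's inequality, this gives, in a probing episode,
$$\ln\frac{\mu_{k+1}(P)}{\mu_k(P)}\ge\mathbb E_{Q\sim\mu_k}\big[Z(P,Q)-Z(P,Q)^2\big].$$
Each probe is run with probability $\gamma/|\mathcal C_k|$. By Lemmas 1 and 3, and since $r+1\le m$,
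$$\mathbb E_k\ln\frac{\mu_{k+1}(P)}{\mu_k(P)}\ge\frac{\gamma\,\bar\varepsilon_k}{|\mathcal C_k|\,4^{r+1}8^m}\ge\frac{\gamma\,\bar\varepsilon_k}{(32Mn^2)^m}.$$
Sum over $k$, and use $\mu_1(P)=1/|\mathcal Q|$ and $\mu_{K+1}(P)\le1$. ∎

**Lemma 5 (Counterfactual Lemma).** *For every $k$ and $\pi\in\Pi$:*

1. $\mathbb E_k\hat V_k(\pi)\le V_k(\pi)+4D\bar\varepsilon_k$;
2. $\mathbb E_k\langle w_k,\hat V_k\rangle\ge(1-\gamma)\langle w_k,V_k\rangle-2t_0-4D\bar\varepsilon_k$;
3. $|\eta\hat V_k(\pi)|\le1/2$, $\ \eta^2b_k(\pi)\le1/4$, *and* $\mathbb E_k\hat V_k(\pi)^2\le b_k(\pi)$;
4. $\langle w_k,b_k\rangle\le4D^2(1+\ln(1/t_0))$.

*Proof.* Peeling removes mass at unit rate, so for all $t\ge0$,
$$w_k\{\pi\in\Pi_Q:\mathrm{dep}_Q(\pi)\le t\}\le t.\tag{4}$$

Condition on a call to the oracle and on its draw of $Q$. Fix $\pi\in\Pi_Q$. Given $t<\mathrm{dep}_Q(\pi)$, the numerator of $\hat V_k(\pi)$ has mean $\sum_{\pi'\in B_t}\alpha_t(\pi,\pi')V_k(\pi')$. By (2) and Lemma 2, this is within $(D+1)\varepsilon_k(Q)$ of $V_k(\pi)$. Integrate over $t$ and use $\mathrm{cov}(\pi)\ge1/2$. The conditional mean of $\hat V_k(\pi)$ is then within $4D\varepsilon_k(Q)$ of
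$$\frac{\mathbf 1\{\pi\in\Pi_Q\}}{\mathrm{cov}(\pi)}\,\min\Big\{1,\frac{\mathrm{dep}_Q(\pi)}{t_0}\Big\}\,V_k(\pi).\tag{5}$$
For $\pi\notin\Pi_Q$, both quantities are zero.

The first factor in (5) has mean $1$ over $Q\sim\mu_k$, and the second is at most $1$. This proves part 1. By (4), replacing the second factor by $1$ raises the $w_k$-average of (5) by at most $2t_0$. The oracle is called with probability $1-\gamma$, so part 2 follows.

For part 3, note that $|\hat V_k(\pi)|\le2D/\max\{\mathrm{dep}_Q(\pi),t_0\}$. Given $Q$, the estimate is nonzero with probability at most $\mathrm{dep}_Q(\pi)$. This gives the second moment bound. The other two bounds follow from $b_k\le 4D^2/t_0$, $\eta=t_0/(4D)$ and $t_0\le1$.

For part 4, write $1/\max\{u,t_0\}=1+\int_{t_0}^1\mathbf 1\{u\le t\}\,t^{-2}\,dt$ for $u\le1$, and apply (4). ∎

**Proof of the theorem for $P\in\mathcal Q$.** By Lemma 5, $|\eta\tilde V_k|\le1$. Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to the normalizer of the MW update. This gives the standard pathwise bound: for every $\pi$,
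$$\sum_k\langle w_k,\tilde V_k\rangle\le\sum_k\tilde V_k(\pi)+\frac{\ln|\Pi|}\eta+\eta\sum_k\langle w_k,\tilde V_k^2\rangle.\tag{6}$$
Here $\mathbb E_k\tilde V_k^2\le2b_k+2\eta^2b_k^2\le\frac52b_k$.

The same elementary inequality gives
$$\mathbb E_k\exp\big(\eta\tilde V_k(\pi)-\eta\,\mathbb E_k\hat V_k(\pi)\big)\le1 .$$
The product of these exponentials over $k$ therefore has mean at most $1$. Summing over $\pi$ and using Jensen's inequality,
$$\mathbb E\max_\pi\sum_k\big(\tilde V_k(\pi)-\mathbb E_k\hat V_k(\pi)\big)\le\frac{\ln|\Pi|}\eta .$$
Let $\pi^\star$ be the best policy in hindsight. By part 1 of Lemma 5,
$$\mathbb E\sum_k\tilde V_k(\pi^\star)\le\mathbb E\sum_k\big(V_k(\pi^\star)+4D\bar\varepsilon_k\big)+\frac{\ln|\Pi|}\eta.\tag{7}$$
By part 2 of Lemma 5,
$$\mathbb E_kY_k\le\gamma+(1-\gamma)\langle w_k,V_k\rangle\le\gamma+\mathbb E_k\langle w_k,\tilde V_k\rangle+\eta\langle w_k,b_k\rangle+2t_0+4D\bar\varepsilon_k.\tag{8}$$
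Combining (6)–(8) with Lemma 4 and part 4 of Lemma 5 yields
$$\mathbb E\,R(K)\le\gamma K+\frac{8DG}\gamma+\Big(2+8D\ln|\Pi|+\tfrac72D\big(1+\tfrac12\ln K\big)\Big)\sqrt K .$$

If $8DG\le K$, the first two terms sum to $2\sqrt{8DGK}$. Otherwise, $R(K)\le K\le\sqrt{8DGK}$ holds trivially. We have $\ln|\mathcal Q|\le M\ln(1/\xi)\le Mn$, which gives $2\sqrt{8DG}\le(6Mn)^{m+1}$. Also $\ln|\Pi|\le M$ and $1+\frac12\ln K\le n$. Therefore
$$\mathbb E\,R(K)\le\big((6Mn)^{m+1}+14M^{m+2}n\big)\sqrt K.\tag{9}$$

**General $P$.** For each row $p$ of $P$, give state $s$ the mass $\xi(1+\lfloor(\xi^{-1}-S)p(s)\rfloor)$. These masses sum to at most $1$, and we add the leftover to any one state. The resulting row dominates $(1-S\xi)p$. We obtain $P^\circ\in\mathcal Q$ whose rows are within total variation $S\xi=(HK)^{-2}$ of those of $P$.

Consider the adversary that follows the same rule but uses $P^\circ_h$ at the steps $h\notin U_k$. The two interactions can be coupled so that all trajectories agree, except with probability $1/(HK)$. When they agree, each $V_k(\pi)$ differs by at most $H(HK)^{-2}$, so the regrets differ by at most $1$. Otherwise, they differ by at most $2K$. So (9) holds for every $P$ after adding $3$.

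The resulting bound is at most $(6Mn)^{m+2}\sqrt K$. Finally, $m+2=5\Lambda+4$ and $n\le5H^2S^2\log_2(HSK)$. ∎

### A.2 Proof of Theorem 2

Let $\nu\ge0$ be the largest integer with $2(2^\nu+1)\le S$, and let $L=\lfloor(H-1)/\Lambda\rfloor$. Then $2^\nu\ge S/8$ and $L\ge H/(2\Lambda)\ge2(\nu+1)$.

**Nominal kernel.** Actions are $0,\dots,A-1$. A state consists of a bit, initially $0$, and a register with values in $\{0,1\}^\nu\cup\{\text{done}\}$. Any other states are unused. The first $\Lambda L$ steps form $\Lambda$ blocks of length $L$. In each block:

- The first step resets the register to the all-zero word.
- The next $\nu$ steps write the parities of the chosen actions into the register.
- During the remaining steps, the first nonzero action *fires*. Firing sets the register to done and XORs the bit with a fair coin.

Nothing else changes the state. A *key* specifies, for each block, a firing step, a register value and a nonzero action. The number of keys is
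$$N=\big((L-\nu-1)\,2^\nu(A-1)\big)^\Lambda\ge\max\Big\{2,\Big(\frac{HSA}{64\Lambda}\Big)^\Lambda\Big\}.$$
Each trajectory realizes at most one key. Each key is realized surely by some policy in $\Pi$.

**Adversary.** Fix a key $\kappa$, and let $\epsilon=\frac18\min\{1,\sqrt{N/K}\}$. For each episode, independently draw fair bits $\zeta_1,\dots,\zeta_\Lambda$ and $\chi\sim\mathrm{Bernoulli}(\frac12-\epsilon)$. In block $i$, for the step, register value and action named by $\kappa$, the adversary replaces the fair coin by $\zeta_i$. This alters $\Lambda$ steps. The only loss occurs at step $H$, and equals
$$(\text{current bit})\oplus\zeta_1\oplus\dots\oplus\zeta_\Lambda\oplus\chi .$$

Averaged over these draws, the law of a trajectory under a given strategy does not depend on $\kappa$. If the trajectory realizes $\kappa$, its loss is $\chi$. Otherwise some $\zeta_i$ was not used, and the loss is a fair coin independent of the trajectory.

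**Regret.** We finish with the usual bandit argument (Auer et al., 2002). Let $\mathbb P_\kappa$ be the law of the observations under key $\kappa$. Let $\mathbb P_0$ be their law under the nominal kernel with independent fair-coin losses. Let $N_\kappa$ count the episodes that realize $\kappa$.

Some key has $\mathbb E_0N_\kappa\le K/N$. For this key, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)\le4\epsilon^2K/N$. By Pinsker's inequality,
$$\mathbb E_\kappa N_\kappa\le\frac KN+K\sqrt{\frac{2\epsilon^2K}N}\le\frac{3K}4 .$$
The expected regret is thus at least $\epsilon(K-\mathbb E_\kappa N_\kappa)\ge\frac1{32}\min\{K,\sqrt{NK}\}$. By averaging, the same bound holds for some fixed outcome of the adversary's draws. ∎

### A.3 Proof of Theorem 3

We reduce from Max-Cut on a graph with vertex set $[H]$ and nonempty edge set $E$. The states are *alive*, which is initial, and *dead*. The actions are $0$ and $1$. The nominal kernel never changes the state.

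For each episode, the adversary draws a uniform edge $\{u,v\}$ with $u<v$, and a fair bit $\beta$. It alters step $u$ so that the agent dies unless $a_u=\beta$. The only loss occurs at step $v$. It is $0$ if the agent is alive and $a_v=1-\beta$, and $1$ otherwise.

Fix the agent's randomness. Let $a^k\in\{0,1\}^H$ be the actions it would take in episode $k$ if it stayed alive and saw only zero losses. We can compute $a^k$ by simulating a copy of the agent, and $a^k$ is independent of that episode's draw.

The actual loss is $0$ exactly when $a_u^k=\beta$ and $a_v^k=1-\beta$. Its conditional mean is therefore $1-\mathrm{cut}(a^k)/(2|E|)$. A maximum cut, of size $\mathrm{OPT}$, defines a policy in $\Pi$. Hence
$$\mathbb E\sum_{k=1}^K\big(\mathrm{OPT}-\mathrm{cut}(a^k)\big)\le2|E|\;\mathbb E\,R(K).$$
Under the assumed regret bound, the right side is at most $K/2$ for some $K=\mathrm{poly}(H)$. Cut sizes are integers. So for a uniformly random $k$, the vector $a^k$ is a maximum cut with probability at least $1/2$. The size of a cut can be checked in polynomial time, which places the decision version of Max-Cut in RP. ∎
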